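\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bn}{\mathbf{n}}
\newtheorem{dfn}{Definition}
\newtheorem{lmm}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{The adversarial guesswork of a qubit\\ has no general closed form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adversarial guesswork of a classical-quantum channel is the expected
number of queries needed to identify its input, under the least favorable
prior and the best measurement. It is known in closed form for qubit channels
with a transitive symmetry. We show that no such solution exists for general
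qubit channels. For qubit channels with rational entries, with mixed and
repeated states allowed, we prove three statements. Every real algebraic number
is a rational polynomial in the adversarial guesswork of some channel. The
largest algebraic degree of the adversarial guesswork on at most $N$ messages
is $2^{\Theta(N)}$. Exactly comparing the adversarial guessworks of two
channels is PosSLP-hard. At any fixed rational prior, by contrast, the
guesswork has degree at most two.
\end{abstract}

\section{Introduction}

Consider the following game. Alice and Bob agree on a classical-quantum (c-q)
channel $\sigma$, which assigns a quantum state $\sigma(m)$ to each of $N$
messages. Alice announces a prior, draws a message from it, and hands Bob the
corresponding state. Bob measures the state and then names messages one by one
until he hits the right one. He wants few queries on average, and she wants
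many. For example, with two messages the value of the game is $1$ if the states
are orthogonal and $3/2$ if they coincide. This value, denoted $G(\sigma)$, is
the adversarial guesswork introduced by Avirmed, Niinomi and
Dall'Arno~\cite{AND23}.

Guesswork at a fixed prior goes back to Massey and Arikan~\cite{Mas94,Ari96},
and with quantum side information it is a semidefinite
program~\cite{CCWF15,HKDW22}. For a qubit and the uniform prior, it is given by
the largest of finitely many square roots~\cite{DBK22,DBK21,Dal23}.
Ref.~\cite{AND23} shows that the uniform prior is optimal under a transitive
symmetry, and thereby obtains closed forms for the adversarial guesswork of
transitive qubit channels. It regards Alice's optimization, a concave problem
in only $N$ variables, as the easy half of the game. See~\cite{MBR24} for a
later account of the known closed forms.

Can these closed forms be extended to all qubit channels? We prove that they
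cannot, and that the obstruction comes from Alice's half of the game. Let the
cost be the number of queries, and let channels have rational entries. At a
fixed rational prior, one square root always suffices for a qubit
(Lemma~\ref{lmm:fixed}). Once Alice optimizes the prior, the following hold.
\begin{enumerate}
\item Every real algebraic number lies in the field $\Q(G(\sigma))$ for some
qubit channel $\sigma$. In particular, for some qubit channel neither the value
nor any optimal strategy of either party is expressible by radicals
(Corollary~\ref{cor:fields}).
\item The largest degree of $G(\sigma)$ over qubit channels with at most $N$
messages is $2^{\Theta(N)}$ (Corollary~\ref{cor:degree}).
\item Deciding whether $G(\sigma)<G(\sigma')$ for two qubit channels is
PosSLP-hard (Corollary~\ref{cor:posslp}).
\end{enumerate}
Our channels use mixed states and assign the same state to many messages. The
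results concern exact computation only. We know of no earlier lower bound of
these kinds for the adversarial guesswork.

The closest results concern other problems. Bajaj~\cite{Baj88} used Galois
theory to exclude closed forms in geometric optimization, and
Bubelis~\cite{Bub79} realized arbitrary algebraic numbers in three-player
games. General semidefinite programs have large algebraic degree~\cite{NRS10}
and are PosSLP-hard~\cite{TV08}. Those results do not transfer directly. Here
all constraints are rearrangements of the same $N$ matrices of size two, so
none can be chosen independently of the others. Our main contribution is a way
to program this rigid family (Theorem~\ref{thm:main}). We also use two familiar
devices: the simulation of arithmetic by addition and inversion, as
in~\cite{AAM22}, and circuits of bounded range, as in~\cite{EY10}.

Section~\ref{sec:form} fixes the notation. Section~\ref{sec:arb} records an
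optimality certificate and an upper bound on the degree, in any dimension.
Section~\ref{sec:qubit} contains the construction, and Section~\ref{sec:lower}
derives the lower bounds. Open questions are listed in Section~\ref{sec:concl}.

\section{Formalization}
\label{sec:form}

We follow Ref.~\cite{AND23}, with the identity cost function throughout. A c-q
channel $\sigma$ maps a set $\mathcal M$ of $N$ messages to density matrices.
It is \emph{rational} if all real and imaginary parts of their entries are
rational. A \emph{numbering} is a bijection $\bn:\{1,\dots,N\}\to\mathcal M$,
and Bob's strategy is a measurement $\pi$ whose outcomes are numberings. The
\emph{expected rank} of a message $m$ is
\[
\rk_\pi(m):=\sum_{\bn}\bn^{-1}(m)\Tr[\pi(\bn)\sigma(m)].
\]
The guesswork at a prior $p$ and the adversarial guesswork are
\[
G_{\min}(p,\sigma):=\min_\pi\sum_m p(m)\rk_\pi(m),\qquad
G(\sigma):=\max_p G_{\min}(p,\sigma).
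\]
By the minimax theorem, $G(\sigma)=\min_\pi\max_m\rk_\pi(m)$
\cite[Lemma~1]{AND23}.

For any nonnegative \emph{weights} $p(m)$, not necessarily normalized, we write
$A_m:=p(m)\sigma(m)$ and
\begin{equation}\label{eq:B}
B_{\bn}:=\sum_{j}j\,A_{\bn(j)}=\sum_m A_m+\sum_{i<j}A_{\bn(j)}.
\end{equation}
For any prior, semidefinite duality gives~\cite{CCWF15,HKDW22}
\begin{equation}\label{eq:dual}
G_{\min}(p,\sigma)=\max\{\Tr Y\mid Y\le B_{\bn}\text{ for all }\bn\}.
\end{equation}
For a vector $u$ we abbreviate $A(u):=\langle u|A|u\rangle$. By
Eq.~\eqref{eq:B}, the numberings that minimize $B_{\bn}(u)$ are exactly those
that sort the numbers $A_m(u)$ in non-increasing order.

We partition the messages into \emph{classes}. Within a class the state and the
weight are constant. An \emph{order} $o$ is a linear ordering of the classes. A
numbering \emph{refines} $o$ if it lists the classes one after another in that
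order. All refinements give the same matrix, denoted $B_o$. When Bob obtains
the outcome $o$, he uses a uniformly random refinement. All messages of a class
then have the same expected rank.

Finally, PosSLP~\cite{ABKM09} asks whether an integer is positive, when it is
given by a circuit with gates $+,-,\times$ and input $1$. A polynomial-time
algorithm for it would also solve the sum-of-square-roots
problem~\cite{ABKM09}.

\section{Main results}

\subsection{Arbitrary dimensional case}
\label{sec:arb}

We first record the usual saddle point conditions; compare~\cite{DSK05} for
minimax state discrimination.

\begin{lmm}[Certificate]\label{lmm:cert}
For any c-q channel $\sigma$, let positive weights $p$, a Hermitian matrix $Y$,
a measurement $\pi$ and a number $g$ satisfy
\[
B_{\bn}\ge Y,\qquad (B_{\bn}-Y)\pi(\bn)=0,\qquad \rk_\pi(m)=g
\]
for all $\bn$ and $m$. Then $G(\sigma)=g$.
\end{lmm}

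\begin{proof}
Rescale $p$ and $Y$ so that $p$ is a prior. The third condition gives
$G(\sigma)\le g$. The other two give
$G_{\min}(p,\sigma)\ge\Tr Y=\sum_{\bn}\Tr[B_{\bn}\pi(\bn)]=g$.
\end{proof}

The next lemma says that the degree is only singly exponential in $N$, although
there are $N!$ numberings.

\begin{lmm}[Upper bound]\label{lmm:upper}
For any rational c-q channel with $N$ messages in dimension $d\ge2$, the number
$G(\sigma)$ is algebraic of degree at most $d^{O(N+d^2)}$.
\end{lmm}

\begin{proof}
By Eq.~\eqref{eq:dual}, the half-line $(-\infty,G(\sigma)]$ is the set of
values of $\Tr Y$ over all feasible pairs $(p,Y)$. Expressing positivity by
principal minors, we obtain an existential formula for it. The formula has
$k=N+d^2$ quantified variables and rational polynomials of degree at most $d$.
Eliminating the quantifiers gives rational polynomials of degree $d^{O(k)}$,
however many polynomials the formula contains~\cite{BPR96}. The endpoint of the
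half-line is a root of a nonzero one among them.
\end{proof}

\subsection{The qubit case}
\label{sec:qubit}

For comparison, we begin with a fixed prior. The following lemma is a routine
consequence of the enclosing-ball picture of qubit state
discrimination~\cite{DT10}.

\begin{lmm}[Fixed prior]\label{lmm:fixed}
For any rational qubit channel $\sigma$ and any prior $p$ with values in a real
field $\mathbb K$, the number $G_{\min}(p,\sigma)$ has degree at most two over
$\mathbb K$.
\end{lmm}

\begin{proof}
Let $(y,\mathbf y)$ and $(b_{\bn},\mathbf b_{\bn})$ be the Pauli coordinates of
$Y$ and $B_{\bn}$. Eq.~\eqref{eq:dual} maximizes $2y$ subject to
$|\mathbf y-\mathbf b_{\bn}|\le b_{\bn}-y$. If $y=b_{\bn}$ for some $\bn$ at
the optimum, we are done. Otherwise optimality places $\mathbf y$ in the convex
hull of the centers of the tight constraints. Write
$\mathbf y=\sum_j w_j\mathbf b_j$ as a convex combination of affinely
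independent such centers.

The differences of the equations $|\mathbf y-\mathbf b_j|^2-(b_j-y)^2=0$ are
linear. Within the affine hull of the $\mathbf b_j$, they determine $\mathbf y$
as an affine function of $y$ over $\mathbb K$. After substitution, all left
hand sides become the same polynomial in $y$, of degree at most two. Averaging
over $j$ shows that its derivative at the optimum is $2\sum_jw_j(b_j-y)>0$.
Hence it is not the zero polynomial.
\end{proof}

We now define the problem that Bob's measurement will be made to solve.

\begin{dfn}[Disc system]
A disc system $\mathcal D$ consists of positive rationals $R_1^2,\dots,R_K^2$
and a finite list of equations in $z\in\mathbb C^K$ of the form
\begin{equation}\label{eq:lin}
\re\Big(\bar\omega_e\sum_k d_{ek}z_k\Big)=b_e,\qquad
\omega_e\in\{1,i\},\quad d_{ek}\in\mathbb Z,\quad b_e\in\Q .
\end{equation}
Its size is $|\mathcal D|:=K+\sum_e(1+\sum_k|d_{ek}|)$. A point $z$ is a
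solution with real multipliers $\lambda_e$ if it satisfies
Eqs.~\eqref{eq:lin} and, for every $k$, one has $|z_k|=R_k$ and
\[
f_k:=1+\sum_e\lambda_e\omega_e d_{ek}
\]
is a positive multiple of $z_k$. Its value is $V:=\sum_k\re z_k$.
\end{dfn}

These are the Lagrange conditions for maximizing $\sum_k\re z_k$ subject to
Eqs.~\eqref{eq:lin} and $|z_k|\le R_k$.

The plan is as follows. We start from a game whose optimal measurement has four
outcomes, and we split $K$ small effects off one of them. Pairs of classes,
called pins, fix the diagonal of each small effect, and so confine its
off-diagonal entry to a disc. Further groups of messages, called gadgets,
impose Eqs.~\eqref{eq:lin}. The rest of the game depends only on the sum $T$ of
the small effects.

\paragraph{The four-outcome game.}
Let $X$ and $Z$ be the Pauli matrices. The matrices
\[
\hat X:=\tfrac45Z-\tfrac35X,\qquad \hat Z:=\tfrac35Z+\tfrac45X
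\]
also anticommute and square to the identity $I$. Put
$(s_\dn,c_\dn):=(3/5,4/5)$, and let $(s_\up,c_\up)$ be a nearby rational point
of the unit circle with $c_\up<c_\dn$. Define
\[
\eta:=4\,\frac{c_\dn-c_\up}{c_\dn+c_\up},\qquad
w_\up:=1+\frac\eta4,\qquad w_\dn:=1-\frac\eta4 .
\]
Then $w_\up c_\up=w_\dn c_\dn$, and $\eta>0$ can be made arbitrarily small.

There are two \emph{heavy} classes $H_\pm$ of $n$ messages each, and a set $L$
of $\eta n$ \emph{light} messages. The classes in $L$ carry a \emph{reference
order}. Listing $L$ in that order, we define the four \emph{main orders}
\[
\up\pm:=(L,H_\pm,H_\mp),\qquad \dn\pm:=(H_\pm,H_\mp,L).
\]
To these we assign the rank-one effects
\[
\pi^0_{\up\pm}:=\frac{w_\up}{4}(I\pm s_\up\hat X+c_\up\hat Z),\qquad
\pi^0_{\dn\pm}:=\frac{w_\dn}{4}(I\pm s_\dn\hat X-c_\dn\hat Z),
\]
which sum to $I$. Let $E_0:=\pi^0_{\dn+}+\pi^0_{\dn-}$ and
$G_0:=\frac12+n(1+\frac\eta4)$. Consider a light class with state $\tau$ and
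mean position $r$ in the reference order. Its expected rank is
$r+2n\Tr[\tau E_0]$, which equals $G_0$ exactly when
\begin{equation}\label{eq:light}
\Tr[\tau\hat Z]=\frac{r-(\eta n+1)/2}{n\,w_\dn c_\dn}.
\end{equation}

As a model for $L$, take three classes of equal size. With
$\zeta:=\eta/(3w_\dn c_\dn)$, give them the following states and weights:
\begin{equation}\label{eq:model}
\begin{aligned}
&\tfrac12(I-\zeta\hat Z+\eta\hat X), &&\text{weight }\bar p\,(1+10\eta),\\
&\tfrac12(I-2\eta\hat X), &&\text{weight }\bar p,\\
&\tfrac12(I+\zeta\hat Z+\eta\hat X), &&\text{weight }\bar p\,(1-10\eta).
\end{aligned}
\end{equation}
These states are linearly independent and satisfy Eq.~\eqref{eq:light}. The
mean of $A_m$ over the model is
$\bar A_0:=\frac{\bar p}{2}(I-\frac{20}{3}\eta\zeta\hat Z)$. The heavy classes
have the states
\[
\sigma_\pm:=\tfrac12(I\pm\eta h_x\hat X-h_z\hat Z),
\]
and we write $A_\pm$ for their weighted states. The numbers $h_x,h_z,\bar p$
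are defined by the linear system
\begin{equation}\label{eq:base}
\begin{aligned}
w_\up(1-c_\up h_z)-\tfrac12(w_\up s_\up+w_\dn s_\dn)h_x&=\tfrac12,\\
1+\tfrac12(1/s_\dn-1/s_\up)h_x&=\bar p,\\
h_z-\tfrac12(c_\up/s_\up+c_\dn/s_\dn)h_x&=\tfrac{20}{3}\eta\zeta\bar p .
\end{aligned}
\end{equation}
At $\eta=0$ this system is nonsingular. For small $\eta$ it therefore has a
rational solution $(h_x,h_z,\bar p)=(\frac3{10},\frac25,1)+O(\eta)$. Finally,
let
\[
S^0_{\up\pm}:=\frac{n^2\eta h_x}{2s_\up}(I\mp s_\up\hat X-c_\up\hat Z),\qquad
S^0_{\dn\pm}:=\frac{n^2\eta h_x}{2s_\dn}(I\mp s_\dn\hat X+c_\dn\hat Z).
\]
Since $\frac35\hat X+\frac45\hat Z=\frac{24}{25}Z+\frac7{25}X$, we can write
\begin{equation}\label{eq:S0}
S^0_{\up+}=F\begin{pmatrix}\rho_0&-1\\-1&1/\rho_0\end{pmatrix},
\qquad F>0,\quad \rho_0=\tfrac17+O(\eta),
\end{equation}
with $F$ and $\rho_0$ rational.

The following lemma describes how this game responds when an effect $T$ is
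reserved in advance for orders that begin with $L$.

\begin{lmm}[Response]\label{lmm:response}
For any sufficiently small $\eta$, there are real numbers $t,v$ and real
symmetric matrices $\bar A$, $\pi_o\ge0$, $S_o\ge0$, indexed by the main
orders, with the following properties. They are analytic functions of a real
symmetric matrix $T$ in a ball around $0$. At $T=0$ they equal
$0,0,\bar A_0,\pi_o^0,S_o^0$. They do not depend on $n$, apart from a factor
$n^2$ in $S_o$. Moreover:
\begin{enumerate}
\item[(a)] $T+\sum_o\pi_o=I$, $S_o\pi_o=0$, and
$\pi_{\dn+}+\pi_{\dn-}=E_0+\frac t2I$.
\item[(b)] Suppose that Bob uses the $\pi_o$ together with effects summing to
$T$, whose orders have the form $(L,H_+,H_-)$ with $L$ arranged arbitrarily.
Then both heavy classes have expected rank $G_0+nt$.
\item[(c)] If $H_\pm$ have weights $1\pm v$ and the mean of $A_m$ over $L$ is
$\bar A$, then $B_o-S_o$ is the same for all four main orders.
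\item[(d)] The function $t$ is semialgebraic over $\Q$ and strictly decreasing
in the off-diagonal entry of $T$.
\end{enumerate}
\end{lmm}

\begin{proof}
We use Helstrom's binary test~\cite{Hel76}. Let $Q>0$ and $\Delta$ be real
symmetric, with $\det\Delta<0$. Let $\Lambda(Q,\Delta)$ be the positive
eigenvalue of $Q^{1/2}\Delta Q^{1/2}$, let $P$ be its eigenprojector, and put
\[
\Pi(Q,\Delta):=Q^{1/2}PQ^{1/2},\qquad
\Theta(Q,\Delta):=\Lambda\,Q^{-1/2}PQ^{-1/2}.
\]
Conjugation by $Q^{\pm1/2}$ shows that $(\Pi,\Theta)$ is the only pair for
which $\Pi$, $Q-\Pi$, $\Theta$, $\Theta-\Delta$ are positive semidefinite of
rank one and $(\Theta-\Delta)\Pi=\Theta(Q-\Pi)=0$. One also has
$\Lambda=\Tr[\Pi\Delta]$ and, by first-order perturbation theory,
\begin{equation}\label{eq:dLambda}
\mathrm d\Lambda=\Tr[\Pi\,\mathrm d\Delta]+\Tr[\Theta\,\mathrm dQ].
\end{equation}

For small $(t,v,T)$, set
\[
\Delta:=(1+v)\sigma_+-(1-v)\sigma_-,\quad Q_\dn:=E_0+\tfrac t2I,\quad
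Q_\up:=I-Q_\dn-T .
\]
For $j\in\{\up,\dn\}$, define
\begin{align*}
\pi_{j+}&:=\Pi(Q_j,\Delta), & \pi_{j-}&:=Q_j-\pi_{j+},\\
S_{j-}&:=n^2\Theta(Q_j,\Delta), & S_{j+}&:=S_{j-}-n^2\Delta .
\end{align*}
This gives (a). By the uniqueness above, these matrices equal $\pi^0_o$ and
$S^0_o$ at the origin.

If $\bar A$ is the mean of $A_m$ over $L$, Eq.~\eqref{eq:B} gives
\[
B_{j-}-B_{j+}=n^2(A_+-A_-),\qquad
B_{\dn+}-B_{\up+}=\eta n^2(2\bar A-A_+-A_-).
\]
Hence (c) holds with $A_\pm=(1\pm v)\sigma_\pm$ and
\[
\bar A:=\frac{A_++A_-}{2}+\frac{S_{\dn+}-S_{\up+}}{2\eta n^2}.
\]
The last two of Eqs.~\eqref{eq:base} say that $\bar A=\bar A_0$ at the origin.

It remains to choose $t$ and $v$. Let $W:=T+\pi_{\up+}+\pi_{\dn+}$, and let
$W_0$ be its value at the origin. The expected ranks of $H_+$ and $H_-$ are
\begin{align*}
&\tfrac{n+1}{2}+\eta n\Tr[\sigma_+(I-Q_\dn)]+n\Tr[\sigma_+(I-W)],\\
&\tfrac{n+1}{2}+\eta n\Tr[\sigma_-(I-Q_\dn)]+n\Tr[\sigma_-W].
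\end{align*}
The first of Eqs.~\eqref{eq:base} says that both equal $G_0$ at the origin.
Thus (b) is equivalent to
\begin{equation}\label{eq:heavy}
\Tr[\sigma_\pm(W-W_0)]=\mp(1+\eta/2)\,t .
\end{equation}
Consider the analytic function
\[
\Phi(t,v,T):=\Lambda(Q_\up,\Delta)+\Lambda(Q_\dn,\Delta)
+\Tr[(T-W_0)\Delta]+(2+\eta)t .
\]
It satisfies $\Phi=\Tr[(W-W_0)\Delta]+(2+\eta)t$. By Eq.~\eqref{eq:dLambda},
it also satisfies $\partial_v\Phi=\Tr[(W-W_0)(\sigma_++\sigma_-)]$. So
Eqs.~\eqref{eq:heavy} are equivalent to $\Phi=\partial_v\Phi=0$.

At the origin, the Jacobian determinant of this pair in $(t,v)$ is
$\partial_t\Phi\cdot\partial_v^2\Phi$. The first factor is $2+O(\eta)$, by
Eq.~\eqref{eq:dLambda}. For the second factor, note that $\Lambda(Q,\Delta)$ is
an affine function of $v$ plus the norm of the Pauli vector of
$Q^{1/2}\Delta Q^{1/2}$. Its second derivative in $v$ is therefore
nonnegative. It is positive when $\sigma_+$, $\sigma_-$ and $Q^{-1}$ are
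linearly independent, as is the case for $Q^{-1}=E_0^{-1}\propto I+c_\dn\hat Z$.
The implicit function theorem now gives analytic functions $t(T)$ and $v(T)$.
On a small ball of rational radius they are semialgebraic over $\Q$, because
$\Phi$ is.

Finally, differentiate $\Phi=0$ and use $\partial_v\Phi=0$. This gives
$\mathrm dt=\Tr[S_{\up+}\,\mathrm dT]/(n^2\partial_t\Phi)$. The off-diagonal
entry of $S_{\up+}$ is negative near $T=0$ by Eq.~\eqref{eq:S0}, which proves
(d).
\end{proof}

The next lemma deals with numberings that interleave heavy and light messages.

\begin{lmm}[Coarse sorting]\label{lmm:coarse}
For any sufficiently small $\eta$, the following holds. Let the heavy classes
have weight $1$. Let every light message have weight within $40\eta\bar p$ of
$\bar p$ and Bloch vector of length at most $3\eta$. Suppose that
$B_o-Y=S^0_o$ for the four main orders, and let $u$ be a unit vector.
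\begin{enumerate}
\item[(a)] If $u\propto(1,\theta)$ with $|\theta|\le\rho_0$, then
$A_m(u)>A_+(u)>A_-(u)$ for every light $m$.
\item[(b)] If $A_m(u)$ strictly decreases from class to class along the
reference order, then $(B_{\bn}-Y)(u)\ge0$ for every $\bn$. Equality is
possible only if $\bn$ refines a main order.
\end{enumerate}
\end{lmm}

\begin{proof}
With absolute implied constants, one has
\begin{equation}\label{eq:coarse}
A_m(u)=\tfrac12+O(\eta)\quad(m\in L),\qquad
A_\pm(u)=\tfrac12-\tfrac15\hat Z(u)+O(\eta),
\end{equation}
and $A_+(u)-A_-(u)=\eta h_x\hat X(u)$. In case (a),
$Z(u)\ge\frac{24}{25}-O(\eta)$ and $|X(u)|\le\frac7{25}+O(\eta)$. Hence
$\hat Z(u)>\frac14$ and $\hat X(u)>0$, which proves (a).

For (b), suppose first that $|\hat Z(u)|\ge\frac14$. By
Eq.~\eqref{eq:coarse}, some main order sorts all messages, so
$\min_{\bn}(B_{\bn}-Y)(u)=\min_oS_o^0(u)\ge0$. If this minimum is zero, then
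$u$ spans the kernel of some $S^0_o$, and so $\hat X(u)\ne0$. The classes are
then strictly sorted, and only the refinements of $o$ attain the minimum.

Suppose next that $|\hat Z(u)|<\frac14$. Then $S_o^0(u)\ge\eta n^2/21$ for
every main order. The best main order sorts all light-light and heavy-heavy
pairs correctly. By Eq.~\eqref{eq:coarse}, it loses at most $O(\eta)$ on each
of the $2\eta n^2$ heavy-light pairs in Eq.~\eqref{eq:B}. Hence
$(B_{\bn}-Y)(u)\ge\eta n^2/21-O(\eta^2n^2)>0$ for every $\bn$.
\end{proof}

We now fix a sufficiently small $\eta$ once and for all. Next we choose a large
integer constant $C$ such that $\eta C/3$ is an integer. From here on, implied
constants may depend on $\eta$, but not on $C$ or on the disc system.

\begin{dfn}[Light messages]\label{dfn:light}
For any disc system, put $d_{e0}:=0$ and form the following groups of classes.
\begin{itemize}
\item For each $k=1,\dots,K$ there is a \emph{pin}. It consists of a class $k'$
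followed by a class $k''$, of $q$ messages each.
\item For each equation $e$ there are two \emph{gadgets} $e^+$ and $e^-$, made
of one-message classes. Each has a \emph{center} and, for every $k$, exactly
$|d_{ek}-d_{e,k-1}|$ \emph{leaves of type $k$}. These follow the center if
$d_{ek}>d_{e,k-1}$ and precede it otherwise. On each side, the type is
non-decreasing away from the center.
\end{itemize}
Let $J$ be the number of groups and $\ell$ the total number of messages in
gadgets. Set $q:=1+CJ\ell^2$ and $n:=CJq$.

The reference order begins with three \emph{ballast} classes, of sizes
$\eta n/3$, $\eta n/3$ and $\eta n/3-2Kq-\ell$. It continues with the groups
$1,\dots,J$, where group $k\le K$ is pin $k$. All states $\sigma^0_i$ are real
and satisfy Eq.~\eqref{eq:light}. The states in the groups are diagonal. The
ballast states have $\Tr[\sigma^0_i\hat X]=\eta,-2\eta,\eta$, respectively.
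\end{dfn}

These conditions determine rational states. Their Bloch vectors have length at
most $3\eta$, and at most $1.1\eta$ in the groups. The groups contain at most
$2Jq=2n/C$ messages. The number $N=(2+\eta)n$ is polynomial in $|\mathcal D|$,
and it is $O(K)$ if there are no equations.

The following lemma chooses weights for which the order $\up+$ splits into
$K+1$ competing orders. We write $0$ for the order $\up+$.

\begin{lmm}[Splitting]\label{lmm:split}
For any disc system, let the light messages be as in
Definition~\ref{dfn:light}, and let $H_\pm$ have weight $1$. In time polynomial
in $|\mathcal D|$, one can compute positive rational light weights $p^0_i$,
rationals $\rho_0>\rho_1>\dots>\rho_K>\rho_0/2$, a rational matrix $Y^0$, and
orders $1,\dots,K$, such that:
\begin{enumerate}
\item[(a)] Order $k$ differs from order $0$ only inside groups. In it, pin $j$
is reversed exactly when $j\le k$, and the centers of $e^\pm$ are shifted by
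$d_{ek}$ positions.
\item[(b)] The mean of $A_m$ over $L$ is $\bar A_0$. One has $B_o-Y^0=S_o^0$
for the main orders and, for $0\le k\le K$,
\[
B_k-Y^0=S_k^0:=F\begin{pmatrix}\rho_k&-1\\-1&1/\rho_k\end{pmatrix}.
\]
\item[(c)] The matrix $B_{\bn}-Y^0$ is positive definite for every numbering
that refines none of these $K+4$ orders.
\end{enumerate}
\end{lmm}

\begin{proof}
Write $\xi_k:=\rho_k^2$. A diagonal matrix, evaluated on $(1,\theta)$, is an
affine function of $\xi:=|\theta|^2$. We call this function its \emph{line}.
For a class $i$ in a group, the line of $A_i$ is
\[
\phi_i(\xi)=a_i\big(1+\kappa_i(\xi-\xi_0)\big),\qquad
\kappa_i:=\frac{(\sigma_i^0)_{11}}{(\sigma_i^0)_{00}+\xi_0(\sigma_i^0)_{11}} .
\]
Choosing the weight amounts to choosing the \emph{level} $a_i$. If $i$ precedes
$j$, with mean positions $r_i<r_j$, then Eq.~\eqref{eq:light} gives
$\kappa_i>\kappa_j$ and
\begin{equation}\label{eq:kappa}
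\kappa_i-\kappa_j=\Theta\big((r_j-r_i)/n\big).
\end{equation}
The levels in group $j$ will be close to
\[
a^{(j)}:=\tfrac12(1+\xi_0)\,\bar p\,(1-30\eta-\eta j/J).
\]

\emph{Radii.} Define the $\rho_k$ recursively by
\begin{equation}\label{eq:radii}
F\,(1/\rho_k-1/\rho_{k-1})=q^2a^{(k)}(\kappa_{k'}-\kappa_{k''}).
\end{equation}
Since $F=\Theta(n^2)$, Eq.~\eqref{eq:kappa} gives
\[
\xi_{k-1}-\xi_k=\Theta(\gamma),\qquad \gamma:=(q/n)^3=(CJ)^{-3}.
\]
In particular $\xi_0-\xi_K=O(K\gamma)=O(C^{-3}J^{-2})$.

\emph{Gadgets.} Consider the gadget that forms group $j$, and give its center
$c$ the level $a^{(j)}$. Each leaf $i$ of type $k$ will cross the line of $c$
at a point $\xi_0-\tau_i$ in the middle third of $[\xi_k,\xi_{k-1}]$. That is,
\begin{equation}\label{eq:leaf}
a_i=a_c\,\frac{1-\kappa_c\tau_i}{1-\kappa_i\tau_i}.
\end{equation}
Divide that middle third into $\ell$ equal parts. Allot distinct parts to the
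leaves of type $k$, so that $\tau_i$ increases away from the center. The ratio
in Eq.~\eqref{eq:leaf} increases with $\kappa_i$, and its derivative in
$\tau_i$ is $(\kappa_i-\kappa_c)/(1-\kappa_i\tau_i)^2$. Hence both the levels
and the slopes strictly decrease along the reference order in the gadget. They
differ from one another by $O(\ell/n)$.

We pick the points $\tau_i$ one at a time. In the part allotted to $i$, take a
grid of $(K+1)\ell+1$ equally spaced points. For each $k$, the resulting values
of $\phi_i(\xi_k)$ are spaced $\Omega(\gamma/(nK\ell^2))$ apart. At most
$(K+1)\ell$ values $\phi_{i'}(\xi_k)$ come from earlier leaves, and each lies
within half that spacing of at most one grid value. Choose a grid point that
avoids them all. Then any two lines of a gadget cross at distance at least
\[
\gamma'=\Omega\big(\gamma/(K\ell^3)\big)
\]
from every $\xi_k$. Let $\Gamma$ be the sum of the absolute slope differences
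over all pairs lying in a common gadget. Then $\Gamma=O(\ell^3/n)$. Since
$q\ge CJ\ell^2$, we obtain
\begin{equation}\label{eq:Gamma}
\Gamma=O\big(C^{-3}n^2\gamma'\big).
\end{equation}
If there are no gadgets, set $\Gamma=\gamma'=0$.

\emph{Pins.} Let $\Gamma_k$ be the sum of $A_i-A_j$ over the pairs in a common
gadget, with $i$ preceding $j$, whose lines cross in $(\xi_k,\xi_{k-1})$.
Determine the two weights of pin $k$ by
\begin{equation}\label{eq:pin}
q^2(A_{k'}-A_{k''})=S^0_k-S^0_{k-1}-\Gamma_k .
\end{equation}
This is a nonsingular system of two equations: all its matrices are diagonal,
and the two states differ. By Eq.~\eqref{eq:radii}, the line of
$S^0_k-S^0_{k-1}$ is
\[
q^2a^{(k)}(\kappa_{k'}-\kappa_{k''})(\xi-\rho_k\rho_{k-1}).
\]
Its slope is $\Theta(q^3/n)$, and its root lies at distance $\Omega(\gamma)$
from both ends of $(\xi_k,\xi_{k-1})$. The line of $\Gamma_k$ is zero or has
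its root in the same interval. Its slope is smaller by a factor
$O(\ell^3/q^3)=O(\gamma)$. Hence $\phi_{k'}-\phi_{k''}$ is increasing and
vanishes in $(\xi_k,\xi_{k-1})$. Comparing values at $\xi_0$ and slopes in
Eq.~\eqref{eq:pin}, we get
\begin{gather*}
a_{k'}-a_{k''}=O(K\gamma q/n),\\
a_{k'}(\kappa_{k'}-\kappa_{k''})+(a_{k'}-a_{k''})\kappa_{k''}
=a^{(k)}(\kappa_{k'}-\kappa_{k''})(1+O(\gamma)).
\end{gather*}
So both levels equal $a^{(k)}(1+O(K\gamma))$.

\emph{Separation and ballast.} All levels in group $j$ are now
$a^{(j)}(1+O(1/CJ))$. Across two consecutive groups the $\kappa_i$ vary by
$O(1/CJ)$, whereas $a^{(j)}-a^{(j+1)}=\Omega(1/J)$. For large $C$, it follows
that $A_i-A_{i'}$ is positive definite whenever $i$ lies in an earlier group
than $i'$. All group weights lie between $\bar p(1-35\eta)$ and
$\bar p(1-25\eta)$.

Choose the three ballast weights so that the mean of $A_m$ over $L$ is
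$\bar A_0$. This linear system is an $O(1/C)$ perturbation of the nonsingular
one solved by the model~\eqref{eq:model}. The ballast weights are therefore
within $O(1/C)$ of those of the model. In particular, they exceed one another,
and all group weights, by at least $9\eta\bar p$. Since Bloch vectors have
length at most $3\eta$, each ballast matrix $A_i$ strictly dominates those of
all later light classes.

\emph{Proof of (a) and (b).} Obtain order $k$ from order $0$ by sorting each
group according to $\phi_i(\xi_k)$. There are no ties. Exactly the pins
$j\le k$ are reversed, and exactly the leaves of type at most $k$ have passed
their center. This gives (a). Eq.~\eqref{eq:B} yields
$B_k-B_{k-1}=q^2(A_{k'}-A_{k''})+\Gamma_k$. Hence (b) follows from
Eq.~\eqref{eq:pin} and Lemma~\ref{lmm:response}(c), with $Y^0:=B_0-S_0^0$. All
numbers above are rationals of polynomial length, computed in polynomial time.

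\emph{Proof of (c).} We show that $(B_{\bn}-Y^0)(u)\ge0$ for all $u\neq0$, with
equality only for the stated numberings. Suppose first that $u\propto(0,1)$, or
that $u=(1,\theta)$ with $|\theta|\ge\rho_0$. Then the light classes are
strictly sorted by the reference order, and Lemma~\ref{lmm:coarse}(b) applies.

Now let $u=(1,\theta)$ with $\xi=|\theta|^2<\xi_0$. By
Lemma~\ref{lmm:coarse}(a) and the separation above, sorting at $u$ only
rearranges classes inside groups. Choose $k$ such that order $k$ sorts all pins
at $\xi$. Then $\min_{\bn}B_{\bn}(u)$ falls short of $B_k(u)$ only because of
gadget pairs that cross between $\xi$ and $\xi_k$. This shortfall is zero if
$|\xi-\xi_k|\le\gamma'$, and it is always at most $\Gamma|\xi-\xi_k|$. On the
other hand,
\[
(B_k-Y^0)(u)=\frac{F}{\rho_k}\,|\theta-\rho_k|^2
\ge\Omega(n^2)\,(\xi-\xi_k)^2 .
\]
For $|\xi-\xi_k|>\gamma'$, this exceeds the shortfall by
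Eq.~\eqref{eq:Gamma}. So the minimum over $\bn$ is positive unless
$\theta=\rho_k$. At that point the classes are strictly sorted by order $k$,
and only its refinements attain the minimum, which is zero.
\end{proof}

We can now state the main result. Its hypothesis on the multipliers involves
only the size of the system, and not the lengths of the numbers $R_k^2$ and
$b_e$.

\begin{thm}[Embedding]\label{thm:main}
There exist a polynomial $\wp$, a constant $D$, and an algorithm with the
following property. For any disc system $\mathcal D$ that has a solution of
value $V$ with multipliers $|\lambda_e|\le2^{-\wp(|\mathcal D|)}$, the
algorithm outputs a rational qubit channel $\sigma$ such that
\[
G(\sigma)=\psi(V).
\]
The function $\psi$ does not depend on the $b_e$. On an open interval
containing $[0,\sum_kR_k]$, it is analytic, strictly decreasing, and
semialgebraic over $\Q$. The number $V$ has degree at most $D$ over
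$\Q(G(\sigma))$.

The running time is polynomial in $|\mathcal D|$ and in the binary lengths of
the $R_k^2$ and $b_e$. If $\mathcal D$ has no equations, then $\sigma$ has
$O(K)$ messages.
\end{thm}

\begin{proof}
First adjoin to $\mathcal D$ a disjoint, complex conjugate copy. In the copy,
$b_e$ and $\lambda_e$ change sign whenever $\omega_e=i$. We keep the same
notation for the doubled system. It satisfies
\begin{equation}\label{eq:real}
\sum_kz_k=2V,\qquad \sum_e\lambda_e\omega_e\in\mathbb R .
\end{equation}
Apply Lemma~\ref{lmm:split} to it. Below, $\mathrm{poly}$ denotes polynomials
in $|\mathcal D|$ that do not depend on $\wp$. The matrices in
Lemma~\ref{lmm:split}(c) are positive definite and have rational entries of
polynomial length. Their eigenvalues are therefore at least
$2^{-\mathrm{poly}}$.

Let $\varepsilon:=2^{-\lfloor\wp/2\rfloor}$, where $\wp$ is evaluated at the
original size, so that $|\lambda_e|\le\varepsilon^2$. Call a quantity
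\emph{negligible} if it is at most $2^{\mathrm{poly}}\varepsilon$. We will
change states, weights and $Y^0$ by negligible amounts. For a sufficiently
large polynomial $\wp$, such changes preserve the positivity of states and
weights. They also preserve Lemma~\ref{lmm:split}(c).

\emph{The measurement.} Compute positive rationals $\beta_k$ and $\mu$ with
$|R_k/\beta_k-\rho_k|\le\varepsilon$ and $\mu\sum_kR_k\le\varepsilon$. To order
$k\ge1$, assign the rank-one effect
\[
\pi_k:=\mu\begin{pmatrix}\beta_k&\bar z_k\\ z_k&R_k^2/\beta_k\end{pmatrix}.
\]
The sum $T:=\sum_{k\ge1}\pi_k$ is negligible and has rational diagonal entries.
By Eq.~\eqref{eq:real} it is real, with off-diagonal entry $2\mu V$. To the
main orders, assign the effects $\pi_o(T)$ of Lemma~\ref{lmm:response}. Define
\[
\psi(V):=G_0+n\,t(T).
\]
By Lemma~\ref{lmm:response}(b), both heavy classes have expected rank
$\psi(V)$.

\emph{The channel.} Keep the heavy and ballast states. For each class $i$ in a
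group, put $\sigma_i:=\sigma_i^0+\Omega_i+x_iZ$. Here $\Omega_i:=0$, except
that for the center of $e^\pm$
\[
\Omega_i:=\pm\frac{\varepsilon}{p_i^0}
\begin{pmatrix}0&\bar\omega_e\\ \omega_e&0\end{pmatrix}.
\]
Let $\sh_k(i)$ be the shift in the mean position of $i$ from order $0$ to order
$k$. The number $x_i$ is defined by the linear equation
\begin{equation}\label{eq:equalize}
2n\Tr[(\sigma_i-\sigma_i^0)E_0]+\sum_{k\ge1}\sh_k(i)\Tr[\sigma_i\pi_k]=0 .
\end{equation}
This equation has rational coefficients, computable without knowing $z$.
Indeed, the diagonals of the $\pi_k$ are rational. The only term involving $z$
occurs for a center, and by Eq.~\eqref{eq:lin} it equals
\[
\sum_kd_{ek}\Tr[\Omega_i\pi_k]=\pm2\varepsilon\mu b_e/p_i^0 .
\]
The coefficient of $x_i$ is negligibly close to $2n\Tr[ZE_0]\ne0$, and the
constant term is negligible. So $x_i$ is a negligible rational. This defines
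the output of the algorithm.

Eq.~\eqref{eq:equalize} also holds, trivially, for the ballast. By
Lemma~\ref{lmm:response}(a) and Eqs.~\eqref{eq:light}
and~\eqref{eq:equalize}, every light class has expected rank
\[
r_i+2n\Tr\big[\sigma_i(E_0+\tfrac t2I)\big]
+\sum_{k\ge1}\sh_k(i)\Tr[\sigma_i\pi_k]=G_0+nt=\psi(V).
\]
Thus all messages have the same expected rank.

\emph{The weights.} Let $S_o=S_o(T)$ be as in Lemma~\ref{lmm:response}, and let
$-F'$ be the off-diagonal entry of $S_0=S_{\up+}$. For $k\ge1$, put
\[
S_k:=F'\begin{pmatrix}|f_k|R_k/\beta_k&-\bar f_k\\
-f_k&|f_k|\beta_k/R_k\end{pmatrix}.
\]
This matrix is positive semidefinite and negligibly close to $S_k^0$. Since
$f_k$ is a positive multiple of $z_k$, it satisfies $S_k\pi_k=0$. We choose the
weights in three steps.
\begin{enumerate}
\item Give $H_\pm$ the weights $1\pm v(T)$. Multiply the weight of the center
of each $e^+$ by $1-F'\lambda_e/\varepsilon$. Keep all other gadget weights.
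The lower left entry of $B_k-B_0$ is then
$-F'\sum_e\lambda_e\omega_ed_{ek}$. This agrees with the corresponding entry of
$S_k-S_0$.
\item For each $k$, choose the two weights of pin $k$ so that $B_k-B_{k-1}$ and
$S_k-S_{k-1}$ have the same diagonal. No other pin enters this equation, and
the pin states are diagonal.
\item The sum of $A_m$ over all groups has lower left entry
$-F'\sum_e\lambda_e\omega_e$, which is real by Eq.~\eqref{eq:real}. The ballast
states span the real symmetric matrices. We can therefore choose the ballast
weights so that the mean of $A_m$ over $L$ is $\bar A(T)$.
\end{enumerate}
The changes in step 1 are negligible. Steps 2 and 3 solve negligible
perturbations of nonsingular linear systems from Lemma~\ref{lmm:split}. Those
systems have rational coefficients of polynomial length, so these changes are
negligible too.

Set $Y:=B_0-S_0$. By steps 1--3 and Lemma~\ref{lmm:response}(c), one has
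$B_o-Y=S_o$ for all $K+4$ orders that Bob uses. For all other numberings,
$B_{\bn}-Y$ remains positive definite. Lemma~\ref{lmm:cert} now gives
$G(\sigma)=\psi(V)$.

\emph{The function $\psi$.} The numbers $n$, $\mu$ and $\beta_k$ do not depend
on the $b_e$. The matrix $T$ stays negligible as $V$ varies over a small
neighborhood of $[0,\sum_kR_k]$. So the stated properties of $\psi$ follow from
Lemma~\ref{lmm:response}(d).

Finally, the graph of $t$ is described by one fixed quantifier-free formula
over $\Q$. Substitute into it the value of $t$ and the rational diagonal of
$T$. By strict monotonicity, $2\mu V$ is the only real number that satisfies
the resulting formula. It is therefore a root of a nonzero polynomial occurring
there. Such a polynomial has bounded degree and coefficients in
$\Q(t)=\Q(G(\sigma))$.
\end{proof}

\subsection{Lower bounds}
\label{sec:lower}

Disc systems without equations already determine the growth of the degree.

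\begin{cor}[Degree]\label{cor:degree}
The largest algebraic degree of $G(\sigma)$ over rational qubit channels with
at most $N$ messages is $2^{\Theta(N)}$.
\end{cor}

\begin{proof}
The upper bound is Lemma~\ref{lmm:upper}. For the lower bound, let $R_k^2$ be
the $k$-th prime and take no equations. Then $z_k=R_k$ is a solution. The
square roots of $K$ distinct primes generate a field of degree
$2^K$~\cite{Bes40}, and their sum $V$ has $2^K$ distinct conjugates.
Theorem~\ref{thm:main} gives a channel with $O(K)$ messages for which
$G(\sigma)$ has degree at least $2^K/D$.
\end{proof}

The remaining bounds require arithmetic. An \emph{inversion system} consists of
$M$ equations in real unknowns $y_1,\dots,y_M$. Each equation is either linear,
with integer coefficients and rational right hand side, or of the form
$y_a^2-y_b^2=4$. The pairs $\{a,b\}$ must be disjoint.

\begin{lmm}[Arithmetic]\label{lmm:arith}
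Let $y$ solve an inversion system and have invertible Jacobian $\mathsf J$. Let
$U\ge1$ bound $\|\mathsf J^{-1}\|$ and all $|y_k|$. Take rationals
$0<\delta\le1/(10U)$ and $\tilde y_k$ with $|\tilde y_k-y_k|\le\varkappa\le1$.
Form the disc system in variables $z_k,z_k'$ with the following equations:
\begin{itemize}
\item $\im\sum_kd_{ek}z_k=\delta b_e$ for each linear equation
$\sum_kd_{ek}y_k=b_e$;
\item $\re(z_a-z_b)=0$ for each equation $y_a^2-y_b^2=4$;
\item $\im(z_k-z_k')=2\delta\tilde y_k$ for each $k$.
\end{itemize}
Let all radii be $1$, except that $R_a^2=1+4\delta^2$ for the first index of
each pair. If $MU^4(\varkappa+\delta)$ is below a suitable absolute constant,
this system has a solution with multipliers $O(MU^4(\varkappa+\delta))$. Its
value is
\begin{equation}\label{eq:value}
V=V_0+\sqrt{1-\delta^2(y_1-2\tilde y_1)^2},
\end{equation}
where $V_0$, the sum of the real parts of all variables other than $z_1'$, does
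not depend on $\tilde y_1$.
\end{lmm}

\begin{proof}
Set $\im z_k=\delta y_k$ and $\im z_k'=\delta(y_k-2\tilde y_k)$. Take the
positive real parts $x_k$ and $x_k'$ prescribed by the radii. Then $x_a=x_b$
for every pair, so all equations hold and the value is as stated.

Let $\nu$ solve
\[
(\mathsf J^{T}\nu)_k=\frac{y_k}{x_k}+\frac{y_k-2\tilde y_k}{x_k'} .
\]
The right hand side is $2(y_k-\tilde y_k)+O(\delta^2U^3)$. Give the three kinds
of equations the multipliers $\delta\nu_e$, $-2x_a\nu_e$ and
$-\im z'_k/x'_k$, respectively. These obey the stated bound. Substitution gives
$f_k'=z_k'/x_k'$ and $f_k=(\re f_k)\,z_k/x_k$. Here $\re f_k$ is $1$ or
$1\pm2x_a\nu_e$, and hence positive.
\end{proof}

Inversion systems can evaluate any polynomial. For $w\ne0$, the three equations
\[
y_a-y_b=2w,\qquad y_a^2-y_b^2=4,\qquad 2w'=y_a+y_b
\]
in three new unknowns force $w'=1/w$. Their Jacobian determinant in the new
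unknowns is $\pm8w$. For any integer $c>|w|$, squares and products are then
obtained from
\begin{equation}\label{eq:square}
w^2=c^2-\frac{2c}{\frac1{c-w}+\frac1{c+w}},\qquad
w_1w_2=\Big(\frac{w_1+w_2}{2}\Big)^2-\Big(\frac{w_1-w_2}{2}\Big)^2 .
\end{equation}

\begin{cor}[No closed form]\label{cor:fields}
For any real algebraic number $\alpha$, there is a rational qubit channel
$\sigma$ with $\alpha\in\Q(G(\sigma))$. In particular, there is a rational
qubit channel for which $G(\sigma)$ is not expressible by radicals. For that
channel, no maximin prior and no minimax measurement has all its entries
expressible by radicals.
\end{cor}

\begin{proof}
Evaluate the minimal polynomial of $\alpha$ at an unknown $y_1$ by the gates
above, and add one equation setting the result to zero. This is an inversion
system with an algebraic solution in which $y_1=\alpha$. Its Jacobian is
invertible. Indeed, the block of the gates is block triangular with invertible
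diagonal blocks, and its Schur complement is the nonzero derivative of the
minimal polynomial at $\alpha$.

Fix $\delta$ and $\varkappa$ so small that Lemma~\ref{lmm:arith} meets the
hypothesis of Theorem~\ref{thm:main}. Fix all $\tilde y_k$ with $k\ne1$. For
every rational $c=2\tilde y_1$ within $2\varkappa$ of $2\alpha$, we obtain a
channel with adversarial guesswork
\[
g(c):=\psi\Big(V_0+\sqrt{1-\delta^2(\alpha-c)^2}\Big).
\]
Neither $\psi$ nor the algebraic number $V_0$ depends on $c$. On the interval
$|c-\alpha|<1/\delta$, the function $g$ is analytic, nonconstant, and
semialgebraic over the real algebraic numbers. The Zariski closure of its graph
is therefore an irreducible plane curve $\mathcal C$ defined over
$\overline\Q$. This curve is invariant under the reflection
$c\mapsto2\alpha-c$.

The curve $\mathcal C$ has finitely many Galois conjugates, and each conjugate
other than $\mathcal C$ meets it in finitely many points. Choose an admissible
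rational $c$ for which $(c,g(c))$ is none of these points. Let $\tau$ be any
automorphism of $\overline\Q$ that fixes $g(c)$. Then $(c,g(c))$ lies on
$\mathcal C^\tau$, so $\mathcal C^\tau=\mathcal C$. Hence $\mathcal C$ is also
invariant under the reflection about $\alpha^\tau$, and thus under translation
by $2(\alpha^\tau-\alpha)$. If this translation were nontrivial, $\mathcal C$
would contain infinitely many points of a horizontal line and would equal that
line. This is impossible, since $g$ is nonconstant. So $\alpha^\tau=\alpha$ for
every such $\tau$, that is, $\alpha\in\Q(g(c))$.

Now let $\alpha$ be the real root of $x^5-x-1$, whose Galois group is $S_5$.
Then $G(\sigma)$ is not expressible by radicals. By Lemma~\ref{lmm:fixed},
$G(\sigma)$ has degree at most two over the field generated by any maximin
prior. For any minimax measurement $\pi$, it equals $\max_m\rk_\pi(m)$ and so
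lies in the field generated by $i$ and the entries of $\pi$. The last claim
follows.
\end{proof}

Our last result limits exact algorithms, whatever representation of numbers
they use.

\begin{cor}[Exact comparison]\label{cor:posslp}
Deciding whether $G(\sigma)<G(\sigma')$, for two explicitly given rational
qubit channels, is PosSLP-hard under polynomial-time many-one reductions.
\end{cor}

\begin{proof}
Take a circuit with $s$ gates. Represent each integer that it computes as a
quotient $a/b$ with $|a|\le1$ and $0<b\le1$, starting from $1/1$. Use
$(aa',bb')$ for products and $((ab'\pm a'b)/2,\,bb'/2)$ for sums and
differences. Then eliminate the products by Eq.~\eqref{eq:square} with $c=2$.

We obtain an inversion system with $O(s)$ equations, each of bounded length and
with bounded coefficients. Its solution is bounded, and every inverted quantity
lies in $[1,3]$. Let $y_1$ be the final numerator, which has the sign of the
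output. The Jacobian is block triangular, with bounded entries and with
diagonal blocks of bounded inverse. So we can take $U=2^{O(s)}$. Rounding
errors grow by at most a constant factor per gate. Hence $y$ can be
approximated to polynomially many bits in polynomial time.

The disc system of Lemma~\ref{lmm:arith} has size $O(s)$, independently of
$\delta$ and $\tilde y$. We may therefore choose
$\delta=\varkappa=2^{-\mathrm{poly}(s)}$ so that Theorem~\ref{thm:main}
applies. Compute approximations $\tilde y_k$ within $\varkappa/4$. If
$|\tilde y_1|>\varkappa/4$, the sign of $y_1$ is known, and we output a fixed
yes-instance or no-instance.

Otherwise $|y_1|\le\varkappa/2$. Replace $\tilde y_1$ by $+\varkappa/2$ and by
$-\varkappa/2$, and let $\sigma$ and $\sigma'$ be the two resulting channels.
Their disc systems differ in a single right hand side, so they share the same
decreasing function $\psi$. By Eq.~\eqref{eq:value},
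\[
G(\sigma)<G(\sigma')\iff|y_1-\varkappa|<|y_1+\varkappa|\iff y_1>0 .\qedhere
\]
\end{proof}

\section{Conclusion and outlooks}
\label{sec:concl}

The closed forms of Ref.~\cite{AND23} cannot be extended from transitive qubit
channels to all qubit channels. For rational channels and the identity cost, a
fixed rational prior gives a number of degree at most two. Optimizing the prior
can instead produce fields containing any real algebraic number, degrees
exponential in the number of messages, and PosSLP-hard comparisons. Up to the
constant in the exponent, the degree cannot be larger.

Our construction needs many messages, with mixed and repeated states. We do not
know the least number of messages for which solvability by radicals fails. Nor
do we know whether the same bounds hold for distinct pure states, or whether
comparing $G(\sigma)$ with a rational threshold is PosSLP-hard.

\end{document}
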